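# A Short Proof of the Internal Controller Identification Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meroi, Boroujeni, Massai and Ferrari-Trecate showed that the strictly causal discrete-time systems stabilized by a causal, $\ell_p$-stable and incrementally $\ell_p$-stable controller correspond one-to-one to the strictly causal $\ell_p$-stable operators. We give a short, self-contained proof of their theorem at full strength. It rests on one elementary rule: closing two feedback loops in succession is the same as closing one loop with their sum. Existence, uniqueness and the stability of the noisy loop all follow from this rule and one truncation, with no operator inverses. We also determine exactly which causal controllers stabilize every model in the parameterization. They are the $\ell_p$-stable ones that map any two signals differing by an $\ell_p$ sequence to signals differing by an $\ell_p$ sequence.

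## 1 Introduction

When a plant is identified from closed-loop data, the controller used in the experiment is known to stabilize it. It is therefore natural to search only among models with the same property. For linear systems, these models are described by the dual-Youla parameterization [2]. Nonlinear versions have been developed along two lines.

*Factorization methods* describe the stabilized plants through coprime factors or kernel representations [3,4].

*Internal-model methods* avoid factorizations when one element of the loop is itself stable. Desoer and Liu [5] parameterized the controllers that stabilize an incrementally stable plant; see also [6], and [7] for a discrete-time output-feedback treatment. Internal Controller Identification (ICI) exchanges the roles of plant and controller. It was introduced in [8], and its main theorem, including uniqueness of the parameter, is Theorem 1 of Meroi et al. [1].

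The proof in [1] follows the classical route through operator inverses. It defines the parameter as $G(I-KG)^{-1}$, using an inversion lemma from [9], and checks sample by sample that this parameter reproduces the plant. Uniqueness and well-posedness of the noisy loop receive separate arguments.

**Contributions.** (i) We prove the theorem of [1], with unchanged hypotheses and conclusions, by replacing these steps with the single identity $(F^L)^M=F^{L+M}$, where $F^L$ is the system $F$ with feedback $L$. The measurement noise is treated as part of the feedback, so the same identity serves both directions. (ii) We give a necessary and sufficient condition on a causal controller for all of its ICI models to be stabilized by it. The condition is strictly weaker than the hypotheses of [1].

The identity itself is not new. It says that output feedback is an action of an additive group, as is known for Chen–Fliess series; see Gray, Duffaut Espinosa and Ebrahimi-Fard [10] and Venkatesh and Gray [11]. Cancelling the two copies of $K$ up to an increment is the idea behind [5] and is also used in [1]. The truncation step is standard [12]. Our contribution in (i) is to reduce the whole theorem to that identity. No external result is used.

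### 1.1 Notation

Fix $p\in[1,\infty]$. Let $\ell^d$ be the space of all sequences $x=(x_0,x_1,\dots)$ in $\mathbb R^d$, and let $\ell_p$ be the subspace on which the usual norm $\|x\|_p$ is finite. We write $x_{0:t}=(x_0,\dots,x_t)$, with $x_{0:-1}$ empty.

An operator $A:\ell^d\to\ell^{d'}$ is *causal* if sample $t$ of $A(x)$ is a function $A_t(x_{0:t})$. It is *strictly causal* if that sample is a function $A_t(x_{0:t-1})$. A causal operator $A$ is:

- *$\ell_p$-stable* if it maps $\ell_p$ into $\ell_p$;
- *incrementally $\ell_p$-stable* if, for some $\gamma<\infty$, we have $\|A(x)-A(x')\|_p\le\gamma\|x-x'\|_p$ for all $x,x'\in\ell_p$.

The causal and the strictly causal $\ell_p$-stable operators form the sets $\mathcal L_p^{C}$ and $\mathcal L_p^{SC}$, respectively. Operators are added pointwise. They need not be linear, continuous or time-invariant, and need not vanish at zero.

## 2 Problem formulation

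### 2.1 Closed-loop system dynamics

A strictly causal plant $G:\ell^{d_u}\to\ell^{d_y}$ and a causal controller $K:\ell^{d_y}\to\ell^{d_u}$ are connected by

$$
y=G(u)+v,\qquad u=K(y)+r, \tag{1}
$$

where $r$ is the excitation and $v$ is the measurement noise. Each pair $(r,v)$ determines exactly one pair $(u,y)$, as shown in (5) below.

**Definition 1 (Closed-loop $\ell_p$-stability [1]).** The controller $K$ *stabilizes* $G$ if $u,y\in\ell_p$ in (1) whenever $r,v\in\ell_p$. The set of strictly causal plants stabilized by $K$ is denoted by $\mathcal G_K$.

### 2.2 Parameterization objective

For a strictly causal $S:\ell^{d_u}\to\ell^{d_y}$, the *ICI model* $G_S$ maps an input $\hat u$ to the solution $\hat y$ of

$$
\hat y=S\bigl(\hat u-K(\hat y)\bigr). \tag{2}
$$

The objective is to compare $\mathcal G_K$ with the family of models $G_S$, $S\in\mathcal L_p^{SC}$.

## 3 Internal Controller Identification (ICI) framework

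### 3.1 Parameterization of stabilized systems

**Theorem 1 ([1, Theorem 1]).** *Let $K$ be causal. For every strictly causal $S$, equation (2) defines a strictly causal operator $G_S$. Moreover:*

**T.1** *(Sufficiency.) If $K\in\mathcal L_p^C$ is incrementally $\ell_p$-stable, then $G_S\in\mathcal G_K$ for every $S\in\mathcal L_p^{SC}$.*

**T.2** *(Necessity.) For every $G\in\mathcal G_K$, there is exactly one $S\in\mathcal L_p^{SC}$ with $G_S=G$.*

**Corollary 1 ([1, Corollary 1]).** *Under the hypotheses of T.1, $S\mapsto G_S$ is a bijection from $\mathcal L_p^{SC}$ onto $\mathcal G_K$.*

**Proof of Theorem 1.** Let $F$ be strictly causal and $L$ causal, with compatible dimensions. In the equation $z=F(a+L(z))$, sample $t$ of the right-hand side involves only $a_{0:t-1}$ and $z_{0:t-1}$. By induction on $t$, the equation has exactly one solution, and $z_t$ is a function of $a_{0:t-1}$. Thus there is a strictly causal operator $F^L$ such that, for all sequences $a$ and $z$,

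$$
z=F^L(a)\iff z=F\bigl(a+L(z)\bigr). \tag{3}
$$

Clearly $F^0=F$.

**Lemma 1 (Feedbacks add).** *If $F$ is strictly causal and $L,M$ are causal, then $(F^L)^M=F^{L+M}$.*

Indeed, three applications of (3) give

$$
\begin{aligned}
z=(F^L)^M(a)&\iff z=F^L\bigl(a+M(z)\bigr)\\
&\iff z=F\bigl(a+M(z)+L(z)\bigr)\iff z=F^{L+M}(a).
\end{aligned}
$$

Both (2) and (1) are instances of (3). The first gives the strictly causal model

$$
G_S=S^{-K}. \tag{4}
$$

The second reads $z=G(r+K_v(z))$ in terms of $z=y-v$ and the causal operator $K_v(z):=K(z+v)$. Its unique solution is therefore

$$
y=G^{K_v}(r)+v,\qquad u=K(y)+r. \tag{5}
$$

*Proof of T.2.* By Lemma 1, $S^{-K}=G$ if and only if $S=G^K$. By (5) with $v=0$, the operator $G^K$ maps $\ell_p$ into $\ell_p$ when $G\in\mathcal G_K$.

*Proof of T.1.* Fix $r,v\in\ell_p$ and put $D=K_v-K$. By Lemma 1, $(S^{-K})^{K_v}=S^D$. Hence, by (5) and (3), the signal $z=y-v$ in the loop of $G_S$ and $K$ satisfies

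$$
z=S\bigl(r+D(z)\bigr). \tag{6}
$$

Incremental stability gives $\|D(x)\|_p\le\gamma\|v\|_p$ for all $x\in\ell_p$. By causality, $D(z)$ agrees up to time $t$ with $D(z_0,\dots,z_t,0,0,\dots)$. So every initial segment of $D(z)$ obeys the same bound, and $D(z)\in\ell_p$. Now (6) gives $z\in\ell_p$, and then $y=z+v$ and $u=K(y)+r$ lie in $\ell_p$. $\square$

**Proof of Corollary 1.** By T.1, the map takes values in $\mathcal G_K$. By T.2, each element of $\mathcal G_K$ has exactly one preimage. $\square$

**Remark 1 (Comparison with earlier proofs).** In the present notation, the classical algebraic argument associated with [5,6] sets $S=G(I-KG)^{-1}$, derives $I+KS=(I-KG)^{-1}$, and solves for $G=S(I+KS)^{-1}$. It then needs the reverse computation for uniqueness, and it must identify the last formula with the model (2). Stability of the noisy loop is a further calculation.

The table shows what takes the place of each step of [1].

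| Step | Proof in [1] | Proof above |
|---|---|---|
| Well-posedness | Cited inversion lemma, and a second recursion for the loop | One recursion, (3) |
| Existence of $S$ | Operator inverse, auxiliary signal, sample-by-sample check | $S^{-K}=G\iff S=G^K$ |
| Uniqueness of $S$ | Separate change of variables | The same equivalence |
| Noisy loop | Equation for the internal input of $S$ | Lemma 1 again |
| Passage from $\ell_p$ to all sequences | Truncation of that equation | Truncation of the argument of $D$ |

Two ingredients are shared with [1]. The recursion is needed for (2) to define a model at all. The truncation is used because incremental stability is assumed only on $\ell_p$, while $z$ is not yet known to lie there.

### 3.2 Exact condition on the controller

The proof of T.1 uses the gain $\gamma$ only to obtain $D(z)\in\ell_p$. This weaker property turns out to be necessary as well. It is akin to the differential boundedness conditions of nonlinear factorization theory [13,14]. We are not aware of an earlier statement of the following equivalence.

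**Theorem 2.** *Let $K$ be causal. Then $G_S\in\mathcal G_K$ for every $S\in\mathcal L_p^{SC}$ if and only if $K\in\mathcal L_p^C$ and*

$$
K(z+v)-K(z)\in\ell_p\qquad\text{for all } z\in\ell^{d_y} \text{ and } v\in\ell_p. \tag{7}
$$

*In that case, $S\mapsto G_S$ is a bijection from $\mathcal L_p^{SC}$ onto $\mathcal G_K$.*

**Proof.** Suppose that $K\in\mathcal L_p^C$ and that (7) holds. The derivation of (6) used only causality, and (7) gives $D(z)\in\ell_p$. The last sentence of the proof of T.1 then yields $G_S\in\mathcal G_K$. Bijectivity follows from T.2.

Conversely, suppose that $K$ stabilizes $G_S$ for every $S\in\mathcal L_p^{SC}$. Taking $S=0$ and $r=0$ gives $u=K(v)$, so $K\in\mathcal L_p^C$.

Assume that $d:=K(z+v)-K(z)\notin\ell_p$ for some $z\in\ell^{d_y}$ and $v\in\ell_p$. Define a strictly causal operator by

$$
S_t(w_{0:t-1})=
\begin{cases}
z_t, & \text{if } w_{0:t-1}=d_{0:t-1},\\
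0, & \text{otherwise.}
\end{cases}
$$

Every $w\in\ell_p$ differs from $d$ at some time, so $S(w)$ has finite support. Hence $S\in\mathcal L_p^{SC}$.

Since $S(d)=z$, the sequence $z$ solves (6) with $r=0$, and that solution is unique by (3). The loop of $G_S$ and $K$ driven by $(0,v)$ therefore has output $y=z+v$. Stability gives $z+v\in\ell_p$, and so $z\in\ell_p$. As $K\in\mathcal L_p^C$, it follows that $d\in\ell_p$, a contradiction. $\square$

**Example 1.** Take scalar signals. The controller $K(y)=(y_0^2,0,0,\dots)$ satisfies the conditions of Theorem 2 for every $p$. The relay $K_t(y_{0:t})=-\operatorname{sign}(y_t)$ satisfies them for $p=\infty$. Neither is incrementally stable, so neither is covered by T.1.

On the other hand, $K_t(y_{0:t})=y_t^2$ belongs to $\mathcal L_p^C$ but violates (7), as $z_t=4^t$ and $v_t=2^{-t}$ show. Thus $\ell_p$-stability of $K$ alone does not suffice in T.1.

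**Remark 2 (Scope of the necessity).** Theorem 2 concerns the whole class $\mathcal L_p^{SC}$, and the operator $S$ built in its proof is in general discontinuous. We do not claim that (7) is necessary when $S$ is confined to a smaller class, such as a family of Lipschitz neural networks.

## 4 Conclusions and future work

Applying the feedback $-K$ permutes the strictly causal operators, and applying $+K$ undoes it. The ICI theorem follows from this fact and from the observation that, under the hypotheses of T.1, the noise leaves only a residual feedback $K_v-K$ with values in $\ell_p$. Together with $\ell_p$-stability of $K$, this last property characterizes the causal controllers that stabilize every ICI model with a parameter in $\mathcal L_p^{SC}$. A natural next question is the corresponding characterization when $S$ is required to have a finite gain.
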